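# Simple External Contextual Languages with Free Word Order or a Neutral Letter

Claude

*Autonomous unpublished manuscript*

**Summary.** Simple External Contextual (SEC) grammars generate some regular languages and miss others. We ask which ones they generate when the dimension is unrestricted, and we treat two cases. A commutative language is a finite union of SEC languages exactly when it is regular. It is a single SEC language exactly when, in addition, it has a linear Parikh set and a unique shortest word. For a regular language with a neutral letter, we give a decidable criterion for the language and its complement both to be finite unions of SEC languages. The constructions rest on a theorem about cutting a word into a number of factors that does not depend on its length. It follows that the commutative SEC languages can be learned from positive data, with SEC grammars as hypotheses and no bound on the dimension or the number of contexts.

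## 1 Introduction

A learnability theorem is more informative when we know which languages it covers. Becerra-Bonache [2] proposed Simple $p$-dimensional External Contextual grammars as a model for Grammatical Inference, and showed that they are learnable from positive data when the number of contexts is bounded. One of her reasons for choosing them is that they are *orthogonal* to the Chomsky hierarchy: they generate the duplication language, but not $a^*\cup b^*$.

This example leaves much undecided, since it is a union of two SEC languages. Is union the only obstacle to generating a regular language? Can a large dimension make up for the absence of nonterminals? Consider the words in which every letter occurs an even number of times. A finite automaton remembers the parities. A contextual grammar remembers nothing, so it must keep all of them even at every step, while writing at a fixed number of places.

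Our goal is to locate the boundary for two classical kinds of languages. In a commutative language, word order is free. In a language with a neutral letter, a filler may be inserted or deleted anywhere.

We first fix notation (Section 2) and discuss earlier work (Section 3). We then prove the cutting theorem (Section 4). With it we determine the commutative SEC languages and the commutative finite unions of SEC languages (Section 5.1). We also determine the regular languages with a neutral letter that are such unions together with their complements (Section 5.2). A learning result (Section 5.3) and open questions (Section 6) close the paper.

## 2 Preliminaries

The alphabet $\Sigma$ has $r$ letters, and $\lambda$ is the empty word. We write $|w|_a$ for the number of occurrences of $a$ in $w$, $\mathrm{alph}(w)$ for the set of letters of $w$, and $\Psi(w)\in\mathbb N^r$ for its Parikh vector. A word is *$k$-even* if every $|w|_a$ is divisible by $k$.

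For a finite $P\subseteq\mathbb N^r$, let $P^*$ be the additive monoid it generates. A letter *occurs in* $P$ if its coordinate is positive in some vector of $P$. Sets $b+P^*$ are *linear*, and their finite unions are *semilinear*. Semilinear sets are exactly the sets definable in Presburger arithmetic [5].

A language $L$ is *commutative* if $L=\Psi^{-1}(\Psi(L))$. We write $x\equiv y$ if $uxv\in L\Leftrightarrow uyv\in L$ for all $u,v$. This syntactic congruence is the same for $L$ and its complement. A letter $e$ is *neutral* if $e\equiv\lambda$.

**Definition 1.** A *$p$-dimensional External Contextual grammar* has a finite set of bases $(x_1,\dots,x_p)$ and a finite set of contexts $[(u_1,v_1),\dots,(u_p,v_p)]$, all entries being words. Such a context transforms $(y_1,\dots,y_p)$ into $(u_1y_1v_1,\dots,u_py_pv_p)$. The grammar generates the concatenations $y_1\cdots y_p$ of the tuples derivable from a base. It is *Simple* if it has exactly one base.

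The corresponding families are $EC_p$ and $SEC_p$. Their unions over all $p$ are $EC_*$ and $SEC_*$. Let $USEC$ be the family of finite unions of $SEC_*$ languages. Then
$$SEC_*\subseteq EC_*\subseteq USEC.$$
Placing two grammars side by side shows that $SEC_*$ and $USEC$ are closed under concatenation. The Parikh set of a generated language is $F+P^*$, where $F$ and $P$ consist of the Parikh vectors of the bases and of the contexts.

When finitely many grammars are given, $p$ denotes their largest dimension, and $\ell\ge1$ bounds the total length of each base and each context.

A derivation presents its result as $w=U_1x_1V_1\cdots U_px_pV_p$. We call the factors $U_1,V_1,\dots,U_p,V_p$ the *slots*. Each step *writes* a possibly empty *piece* in every slot. A slot is filled from one end to the other, and its *front* is the current boundary between its written and unwritten parts. We use two facts.

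* **(F1)** Extra contexts may be inserted at any moment of a derivation. The resulting word belongs to the language. It is obtained from $w$ by inserting the new pieces at the fronts, in order in each $V_i$ and in reverse order in each $U_i$.
* **(F2)** Among disjoint nonempty factors of $w$, fewer than $2p+\ell$ fail to lie inside a single slot. Indeed, such a factor contains a base letter, or two adjacent letters from different slots.

## 3 The Orthogonal Position and Earlier Work

Contextual grammars are due to Marcus [9]. Kudlek, Martín-Vide, Mateescu and Mitrana [8] studied the families $EC_p$ and showed that they are incomparable with the regular languages. The Simple case was treated in [2]. Later papers on SEC grammars deal with efficient and iterative learning [10, 3]. We know of no earlier characterization of the two classes considered here.

Free word order has been studied for other mechanisms. Salvati [13] proved that MIX, the set of words with equally many $a$'s, $b$'s and $c$'s, is multiple context-free. Kortelainen [7] proved that commutative quasirational languages are regular. That theorem concerns a subfamily of the context-free languages, so it does not cover $SEC_*$.

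The closest negative result is due to Bishop, Elder, Evetts, Gallot and Levine [4]: the language $\{w\in\{a,b\}^*:|w|_a=|w|_b\}$ is not EDT0L, and so it is not in $USEC$. Our Lemma 2 concerns a weaker mechanism but excludes every nonregular commutative language. Like their proof, it starts from a bound on the imbalance in a derivation. Padding with a neutral letter, used in Section 5.2, is a familiar device; compare Latteux's lemma in [4, Lemma 3.6].

Our cutting theorem resembles Alon's necklace theorem [1], by which $r(k-1)$ cuts suffice to share a $k$-even word fairly among $k$ people. Necklace splitting has also been applied to shuffle squares [6]. We need a different conclusion: the factors must be consumed letter by letter, with divisibility preserved after every step.

The class reached in Section 5.2 is known in algebraic language theory as the unambiguous polynomial closure of the commutative regular languages [11, 12]. It also appears in the classification of regular languages by communication complexity [15]. The implication (ii)⇒(iii) of Theorem 3 belongs to that theory, and we prove it only for completeness. The new part is the equivalence with contextual generation.

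## 4 Cutting Words into Erasable Factors

**Definition 2.** Fix $k\ge 1$. A *move* on a list of words selects $k$ entries that end in the same letter and deletes that last letter from each. The list is *erasable* if some sequence of moves empties all its entries.

For example, with $k=2$, the factorization $ab\cdot c\cdot a\cdot cb$ is erased by moves on $b$, $a$ and $c$. Read backwards, a move is the application of a context.

A move exists whenever more than $r(k-1)$ entries are nonempty. The difficulty is to avoid being left with a few very long entries.

**Theorem 1.** *Every $k$-even word over $r\ge1$ letters has an erasable factorization into at most $720r^4k$ factors.*

*Proof.* A sequence of moves remains legal for any finer factorization. We may therefore make cuts between moves, since they could all have been made at the start. Put
$$K=18rk,\qquad T=10r^2K=180r^3k.$$

We show that fewer than $4T$ cuts, together with some moves, remove all occurrences of one letter. The concatenation of what remains is $k$-even over $r-1$ letters. By induction on $r$, the total number of cuts is then less than $720r^3k+720(r-1)^4k\le720r^4k$.

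If a letter has $m$ remaining occurrences, we can isolate them with at most $2m$ cuts and delete them $k$ at a time. So we may assume that the given word $w$ has $|w|_a\ge2T$ for every $a$.

*Step 1: weights and stores.* For each letter $a$, choose a power of two $n_a\ge 2$, its *quota*, with $T\le |w|_a/n_a<2T$. Define
$$\mu_a(u)=|u|_a/n_a,\qquad \mu(u)=\sum_a\mu_a(u),\qquad f_a(u)=4r\mu_a(u)-\mu(u).$$
We call $\mu(u)$ the *weight* of $u$. Note that $\mu(w)<2rT$.

A word is an *$a$-store* if $f_a\ge0$ on all its prefixes. This property is preserved by taking prefixes and by halving all the quotas. An $a$-store with at most $n_a$ letters $a$ has weight at most $4r$.

We choose $rK$ disjoint factors of $w$: for each $a$, we take $K$ $a$-stores with exactly $n_a$ letters $a$ each. Suppose that fewer than $rK$ have been chosen and that another $a$-store is needed. The chosen factors have total weight at most $4r^2K$ and leave at most $rK$ gaps. The sum of $f_a$ over the gaps is at least
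$$4r(T-4r^2K)-2rT=4r^3K.$$
So some gap has $f_a\ge4r$. Let $g$ be a suffix of this gap on which $f_a$ is largest. By maximality $g$ is an $a$-store, and $f_a(g)\ge4r$ gives $|g|_a\ge n_a$. We take the prefix of $g$ that ends at its $n_a$-th $a$. (This is the idea of Riesz's rising sun lemma.)

Cut out the chosen stores, and cut each gap greedily into factors of weight at most $8r$. All but the last factor of each gap weigh more than $7r$. The number of factors is thus at most $2rK+1+2T/7\le T$. The following invariant now holds.

> Every factor has weight at most $8r$. For each $a$, each of the $K$ chosen $a$-stores contains between $n_a$ and $2n_a$ letters $a$.

*Step 2: one round.* Assume that the invariant holds and that all quotas are at least 2. Using moves only, we will erase every factor other than the chosen stores, and leave each chosen $a$-store with between $n_a/2$ and $n_a$ letters $a$. Halving all quotas then restores the invariant.

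The *surplus* of a chosen $a$-store is the part after its $n_a$-th $a$. The surplus of any other factor is the whole factor. Make moves within the surpluses for as long as possible. Afterwards at most $r(k-1)$ factors have a nonempty surplus; call them *late*. A chosen $a$-store that is not late is an *$a$-helper*. It has exactly $n_a$ letters $a$, and we call it *spent* once only $n_a/2$ of them remain.

For each letter $a$, schedule an *$a$-tick* at each time $i/n_a$ with $1\le i\le8rn_a$. Process the ticks in order of time, breaking ties arbitrarily. At an $a$-tick, delete one final $a$ from every surplus that ends in $a$. To organize these deletions into moves, also delete a final $a$ from fewer than $k$ unspent $a$-helpers.

We must check that these helpers are available. In the whole round the $a$-helpers lose at most $8rn_a(k-1)$ letters $a$, so at most $16r(k-1)$ of them become spent. The number of unspent $a$-helpers is therefore always at least
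$$K-r(k-1)-16r(k-1)\ge rk.$$
Just before an $a$-tick, make moves among them on letters other than $a$, for as long as possible. They lose no $a$, so they stay nonempty. At most $(r-1)(k-1)$ of them now end in a letter other than $a$. Hence at least $k$ end in $a$, as required.

Next, a suffix of weight $\theta$ of a late surplus is deleted at ticks of time at most $\theta$. This follows by induction on its length: if the next letter to be deleted is $a$, there is an $a$-tick in $(\theta,\theta+1/n_a]$. Since all weights are at most $8r$, every surplus is erased. This completes the round.

*Step 3: the end.* Repeat the rounds until some quota $n_a$ equals 1. At least one round has been played, so only the $rK$ chosen stores remain. Each weighs at most $8r$, and the letter $a$ now has weight 1. So at most $8r^2K\le T$ letters $a$ remain, and $2T$ further cuts allow us to remove them. We have used fewer than $4T$ cuts. ∎

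**Corollary 4.1** *Let $r,k\ge2$, and let $p$ be the least dimension such that the language of all $k$-even words is in $SEC_p$. Then*
$$\frac{(r-1)(k-1)+1}{2}\le p\le720r^4k.$$
*The lower bound also holds for finite unions of $SEC_p$ languages. In particular, for a fixed alphabet the dimension needed is $\Theta(k)$.*

*Proof.* For the upper bound, take the base $(\lambda,\dots,\lambda)$ and all contexts that append the same letter to exactly $k$ components. Then apply Theorem 1.

For the lower bound, let $N>\ell$ be a multiple of $k$, and consider a derivation of
$$(a_1a_r^N)^N\cdots(a_{r-1}a_r^N)^N.$$
Each piece contains at most one letter other than $a_r$. Each context adds a multiple of $k$ copies of every letter. For $i<r$, some step writes $a_i$, so $a_i$ occurs in at least $k$ slots. The first slot containing $a_{i+1}$ is not to the left of the last one containing $a_i$, for $i<r-1$. Hence $2p-1\ge(r-1)(k-1)$. ∎

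## 5 The Commutative Case and the Neutral Letter Case

### 5.1 Commutative languages

**Lemma 1.** *Let $F,P\subseteq\mathbb N^r$ be finite, and let $k\ge1$ satisfy $\Psi(a^k)\in P^*$ for every letter $a$ that occurs in $P$. Then one can construct an External Contextual grammar for $\Psi^{-1}(F+P^*)$ with one base for each word of $\Psi^{-1}(F)$.*

*Proof.* Let $R$ be the set of sums $\sum_{v\in P}n_vv$ with $0\le n_v<k$. Let $m$ bound the coordinate sums of the vectors of $F+R$. Put $D=720r^4k+2m$ and $p=(m+1)(D+1)$.

For each word $b_1\cdots b_j\in\Psi^{-1}(F)$, take the base that has $b_i$ in component $i(D+1)$ and is empty elsewhere. Take all contexts $[(\lambda,v_1),\dots,(\lambda,v_p)]$ with $|v_i|\le1$ and $\Psi(v_1\cdots v_p)\in P^*$. Every generated word has its Parikh vector in $F+P^*$.

Conversely, let $\Psi(w)\in F+P^*$. Write $\Psi(w)=b+\rho+kt$ with $b\in F$, $\rho\in R$ and $t\in P^*$. Colour two disjoint sets of positions of $w$: a red set with Parikh vector $b$, and a blue set with Parikh vector $\rho$.

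The uncoloured letters form a $k$-even word. Factorize it by Theorem 1, and cut it further wherever a coloured letter was removed. Together with the individual blue letters, this gives at most $D$ factors of $w$. The base for the red word has at least $D$ empty components before, between and after its letters. So we can assign the factors to distinct empty components, respecting their order in $w$.

One context writes all the blue letters. The erasing moves, in reverse order, write the other factors. Each of them has Parikh vector $\Psi(a^k)$ for a letter $a$ that occurs in $P$, so it is one of our contexts. ∎

**Lemma 2.** *Every commutative language $L\in USEC$ is regular.*

*Proof.* Fix finitely many Simple grammars whose languages have union $L$. Consider a letter $a$ and a set $Q$ of Parikh vectors of their contexts.

* If $\Psi(a)$ is in the rational span of $Q$, fix an integer relation $k\Psi(a)=\sum_{v\in Q}z_vv$. We use one $k\ge1$ for all these relations, and let $c\ge 1$ bound all the $|z_v|$.
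* Otherwise, fix a linear form $h_{a,Q}$ that vanishes on $Q$ and has value 1 on $\Psi(a)$.

We claim that the $a$-coordinate is bounded on the semilinear set
$$E_a=\{m\in\Psi(L): m+k\Psi(a)\notin\Psi(L)\}.$$

Take any derivation of a word $w$ with $\Psi(w)\in E_a$. Let $Q$ consist of the Parikh vectors of the contexts used at least $c$ times. If $\Psi(a)$ were in the span of $Q$, changing the numbers of uses by the $z_v$ would give a word of $L$ with vector $\Psi(w)+k\Psi(a)$. So $h=h_{a,Q}$ is defined. We write $h(u)$ for $h(\Psi(u))$.

The form $h$ ranges over a finite set, and it vanishes on all but boundedly many steps. Hence there is a constant $\kappa$, depending only on the grammars, that bounds $|h|$ on each letter, on $w$, and on the total written by any set of steps.

Suppose that the claim fails. Then $E_a$ contains $\Psi(\beta)+N\Psi(a^\alpha z)$ for all $N\ge 0$, for some words $\beta,z$ and some $\alpha\ge1$. If $w$ has such a vector and $N$ is large, then $|h(w)|\le\kappa$ forces $h(a^\alpha z)=0$.

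Put $y_n=a^{\alpha n}z^n$ and $\gamma=2\kappa|y_1|$. When $h(y_1)=0$, every factor of a product of words $y_{n'}$ with $n'\le n$ has $|h|\le\gamma n$.

Let $s=2p+\ell$ and $n_0=0$, and choose integers $n_i>2\ell+\kappa+2p\gamma n_{i-1}$. Consider
$$w=y_{n_1}^{M_1}\,y_{n_2}^{M_2}\cdots y_{n_s}^{M_s}\,\beta.$$
Call $y_{n_i}^{M_i}$ the $i$-th *zone*. Choose $M_s,\dots,M_1$ in this order, so that each $M_i$ exceeds the length of the suffix after zone $i$, and so that $N=\sum M_in_i$ is large. Since $L$ is commutative, $w\in L$. Fix a derivation of $w$ and its form $h$.

By (F2), some zone $i$ lies inside one slot $j$. For each of its $M_i$ displayed factors $a^{\alpha n_i}$, take the interval of steps from the first to the last that writes a nonempty piece of slot $j$ lying wholly inside that factor. These $M_i$ intervals are disjoint. During each of them, slot $j$ writes only letters $a$, and at least $n_i-2\ell$ of them.

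By the choice of $M_i$, in one of these intervals no slot to the right of $j$ writes anything. Each slot to the left of $j$ writes a factor of the product of the earlier zones. The total value of $h$ written in this interval is therefore at least
$$n_i-2\ell-2p\gamma n_{i-1}>\kappa.$$
This contradiction proves the claim.

So there is a $t$ such that $m\in\Psi(L)$ and $m_a\ge t$ imply $m+k\Psi(a)\in\Psi(L)$. Call two vectors *similar* if, in each coordinate, they are equal, or both at least $t$ and congruent modulo $k$. There are finitely many similarity classes, and $\Psi(L)$ is upward closed within each. By Dickson's lemma, $\Psi(L)$ is a finite union of sets
$$b+\{\Psi(a^k):a\in A\}^*,\qquad A\subseteq\Sigma.\tag{1}$$
Their inverse images under $\Psi$ are regular. ∎

**Theorem 2.** *Let $L$ be a nonempty commutative language.*

1. *$L\in USEC$ if and only if $L$ is regular.*
2. *$L\in EC_*$ if and only if $L$ is regular and $\Psi(L)=F+P^*$ for some finite $F$ and $P$.*
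3. *$L\in SEC_*$ if and only if $L$ is regular, $\Psi(L)$ is linear, and $L$ has a unique shortest word.*

*Proof.* Regularity is necessary by Lemma 2. The other conditions are necessary by the definition of the grammars.

Now let $L$ be regular, and choose $k\ge1$ with $a^k\equiv a^{2k}$ for every letter $a$. Then $\Psi(L)$ is a finite union of sets (1), and Lemma 1 gives part 1.

Suppose also that $\Psi(L)=F+P^*$, and let $a$ occur in $P$. Some word of $L$ contains $a^k$. Pumping it gives infinitely many vectors of $\Psi(L)$ that differ only in the $a$-coordinate. In their representations, the vectors of $P$ with another positive coordinate are used boundedly often. So $P$ contains a positive multiple of $\Psi(a)$. Lemma 1 therefore applies, with a suitable common multiple in the role of $k$, and gives part 2.

Under the hypotheses of part 3, we can take $F=\{b\}$. Then $\Psi^{-1}(b)$ is the set of shortest words of $L$, so the grammar has one base. ∎

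### 5.2 Regular languages with a neutral letter

In this subsection $L$ is regular, and $k\ge1$ is fixed so that $x^k\equiv x^{2k}$ for all words $x$. A *polynomial* is a finite union of concatenations of commutative regular languages.

**Theorem 3.** *For a regular language $L$ with a neutral letter, the following conditions are equivalent and decidable.*

(i) *Both $L$ and its complement belong to $USEC$.*

(ii) *$x^kyx^k\equiv x^k$ whenever $y$ is $k$-even and $\mathrm{alph}(y)\subseteq\mathrm{alph}(x)$.*

(iii) *Both $L$ and its complement are polynomials.*

The proof needs three lemmas. They assume that $L\in USEC$ has a neutral letter $e$, and they assume nothing about the complement. Put $\Gamma=\Sigma\setminus\{e\}$.

We first simplify the grammars for $L$. Keep only the contexts in which each piece has at most one letter of $\Gamma$, and then erase $e$ everywhere. The new grammars generate only words of $L\cap\Gamma^*$. They generate all such words, because a word padded with $e^\ell$ between consecutive letters can be derived only with contexts that we kept. From now on we use the new grammars, in which *every piece has length at most one*.

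Consider a derivation of $w=ux_1\cdots x_nv\in L\cap\Gamma^*$, where the *blocks* $x_i$ are nonempty. A block is *inner* if $1<i<n$. Its *window* is the interval of steps from the first to the last that writes one of its letters.

**Lemma 3.** *Fix $u$, $v$, an integer $c$, and a side (left or right). The following holds for all large $n$, whatever the blocks are. If at most $c$ positions of each block are marked, then some inner block lies inside a slot $j$, and during its window:*

(a) *no letter of $u$ or $v$, and no marked letter of $x_1$ or $x_n$, is written;*

(b) *no slot on the chosen side of $j$ writes a marked letter.*

*Proof.* Let $m_j$ be the number of inner blocks inside slot $j$. Their windows are disjoint, and slot $j$ meets at most $m_j+2$ blocks. If the conclusion fails, then for every $j$,
$$m_j\le|uv|+2c+c\sum_{j'}(m_{j'}+2),$$
where $j'$ ranges over the slots on the chosen side of $j$. Induction, starting from that side, bounds all the $m_j$ in terms of $p$, $c$ and $|uv|$. But (F2) gives $\sum_j m_j\ge n-2-2p-\ell$. ∎

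Fix a nonempty $x\in\Gamma^*$, with alphabet $A=\{a_1,\dots,a_m\}$. Put
$$X=x^k,\qquad S=(a_1^k\cdots a_m^k)^k.$$
Both words are $k$-even, and $X^2\equiv X$, $S^2\equiv S$. In the next two lemmas, $u,v\in\Gamma^*$.

**Lemma 4.** *If $uSv\in L$, then $uSySv\in L$ for every $k$-even $y\in A^*$.*

*Proof.* Start from $uS^nv$ with $n$ large. From left to right, replace each displayed factor $a^k$ by a *run* $a^N$, where $N$ is a multiple of $k$ greater than the number of letters before it. We obtain $ux_1\cdots x_nv\in L$ with every $x_i\equiv S$. Mark the first and last position of each run. Lemma 3, for the right side, gives a block $x_i$ and a slot $j$.

For each $a\in A$, take a run $a^N$ of $x_i$. It is written in $N$ different steps, and the slots to the left of $j$ contain fewer than $N$ letters in total. So the window uses a context $c_a$ that writes $a$ in slot $j$ and nothing to its left.

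At the end of the window, insert $|y|_a$ copies of each $c_a$, ordered so that slot $j$ receives $y$. By (F1), the new word is in $L$, and $y$ appears between two consecutive blocks.

Any other slot that receives letters lies to the right of $j$ and wrote something during the window. It wrote only unmarked letters of blocks. These letters are consecutive, so they lie in the interior of a single run $b^N$, and the front of the slot is inside that run. The slot therefore receives only letters $b$. Their number is divisible by $k$, because every $|y|_a$ is. Thus the new word is congruent to $uSySv$. ∎

**Lemma 5.** *If $uXv\in L$, then there are $k$-even words $t,t'\in A^*$ with $uXStXv\in L$ and $uXt'SXv\in L$.*

*Proof.* Apply Lemma 3 to $uX^nv$, for the left side, with all positions of the blocks marked. For each $a\in A$, choose a context of the window that writes $a$ in slot $j$. At the end of the window, insert copies of these contexts so that slot $j$ receives $S$. Each context is inserted a multiple of $k$ times.

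The slots to the left of $j$ receive nothing. A slot to the right that receives letters wrote only letters of inner blocks during the window. So it receives letters of $A$, at a point before the last block. The new word is $uX^iStXv$, with $i\ge1$ and a $k$-even $t\in A^*$. This proves the first assertion. The second is symmetric. ∎

*Proof of Theorem 3.* (i)⇒(ii). Since $e$ is neutral, we may assume that $x,y\in\Gamma^*$ and $x\ne\lambda$, and we may test congruence with $u,v\in\Gamma^*$ only. Lemma 4, applied to $L$ and to its complement, gives
$$SyS\equiv S\quad\text{for every $k$-even }y\in A^*.\tag{2}$$

Let $uXv\in L$. The first assertion of Lemma 5 gives $uXStXv\in L$. The second, applied to the last $X$, gives $uXS(tXt')SXv\in L$. By (2), $uXSXv\in L$. The same holds for the complement, so $X\equiv XSX$. Using (2) once more,
$$XyX\equiv XS(XyX)SX\equiv XSX\equiv X.$$

(ii)⇒(iii). Let $X$ and $X'$ be $k$-th powers with the same alphabet $A$. Let $y,y'\in A^*$ have Parikh vectors that are congruent modulo $k$. Two applications of (ii) give
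$$Xy'X'\equiv X(yX'y^{k-1})Xy'X'=XyX'(y^{k-1}Xy')X'\equiv XyX'.\tag{3}$$

We show by induction on $|A|$ that every syntactic class meets $A^*$ in a polynomial. The case $A=\emptyset$ is clear. For $A\neq\emptyset$, call a language *elementary* if it is $\{a\}$ with $a\in A$, or the intersection of a class with $A'^*$ for some $A'\subsetneq A$. There are finitely many elementary languages, and each is a polynomial contained in one class.

Let $d$ be the number of classes. Cut $w\in A^*$ greedily as $z_1\cdots z_nz'$, where each $z_i$ is as short as possible with alphabet $A$, and $z'$ misses a letter of $A$. Each $z_i$ lies in a product of two elementary languages. If $n<2d$, then $w$ lies in a product of at most $4d$ elementary languages.

Otherwise write $w=w_1yw_2$, with $w_1=z_1\cdots z_d$ and $w_2=z_{n-d+1}\cdots z_nz'$. Two of the prefixes $z_1\cdots z_i$, $0\le i\le d$, are congruent. Hence $w_1\equiv ux^ku'$ for some $u,x,u'\in A^*$ with $\mathrm{alph}(x)=A$. The same is true of $w_2$.

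Let $Y$ be the commutative regular language of the words over $A$ whose Parikh vector is congruent to $\Psi(y)$ modulo $k$. By (3), replacing $y$ by any word of $Y$ preserves the class of $w$. So $w$ lies in a product of $Y$ and $4d+1$ elementary languages.

In both cases the product is contained in $A^*$ and in the class of $w$. Only finitely many products arise, which completes the induction.

(iii)⇒(i) follows from Theorem 2 and closure under concatenation and union.

Finally, (ii) depends only on the syntactic classes, alphabets and Parikh vectors modulo $k$ of $x$ and $y$. The triples of such data realized by words form a computable finite monoid, so (ii) is decidable. ∎

For languages recognized by finite groups, no hypothesis on the complement is needed.

**Corollary 5.1** *A language with a neutral letter whose syntactic monoid is a finite group belongs to $USEC$ if and only if it is commutative. For a finite group $H$, the set of words over the alphabet $H$ with product 1 belongs to $SEC_*$ if and only if $H$ is abelian.*

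*Proof.* Here all $k$-th powers are congruent to $\lambda$. Let $L\in USEC$, and let $y\in\Gamma^*$ be $k$-even. By Lemma 4, inserting $y$ anywhere preserves membership in $L$. Since $y^k\equiv\lambda$, so does deleting it. Hence $y\equiv\lambda$. Taking $y=aba^{k-1}b^{k-1}$ gives $ab\equiv ba$. The converse is part 1 of Theorem 2.

The language in the second assertion has syntactic monoid $H$ and neutral letter 1. If $H$ is abelian, its shortest word is $\lambda$, and its Parikh set is a monoid generated by vectors with coordinates at most $k$. So part 3 of Theorem 2 applies. ∎

**Remark 5.1** Let $L$ consist of the words over $\Sigma=\{a,b,e\}$ that belong to $(ab)^*$ after $e$ is erased. Its complement is the polynomial
$$e^*b\Sigma^*\cup\Sigma^*ae^*\cup\Sigma^*ae^*a\Sigma^*\cup\Sigma^*be^*b\Sigma^*.$$
Condition (ii) fails for $x=ab$ and $y=a^{2k}$, so $L\notin USEC$. Thus no dimension and no finite union can express strict alternation in the presence of a filler.

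Over $\{a,b\}$, both $(ab)^*$ and its complement are in $USEC$, although (ii) still fails. So the neutral letter cannot be omitted from Theorem 3.

### 5.3 Learnability of commutative SEC languages

Linear sets of vectors are known to be learnable from positive examples [14]. Lemma 1 turns the vectors into a grammar.

**Corollary 5.2** *Over a fixed alphabet, the commutative languages in $SEC_*$ are identifiable in the limit from positive data, with SEC grammars as hypotheses. No bound on the dimension or the number of contexts is required.*

*Proof.* The learner takes the first shortest word $\beta$ in its sample. If all the differences $\Psi(w)-\Psi(\beta)$ are nonnegative, it computes the unique minimal generating set $P$ of the monoid they generate. It then checks that $\beta$ is a power of a letter, and that $P$ contains a positive multiple of $\Psi(a)$ for each $a$ occurring in $P$. If so, it outputs the Simple grammar of Lemma 1 for $F=\{\Psi(\beta)\}$ and the least suitable $k$. If any test fails, it outputs a fixed grammar.

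Let the target have Parikh set $b+P_0^*$. Eventually the sample contains its shortest word, and a word with vector $b+v$ for each $v\in P_0$. From then on $P^*=P_0^*$. The tests succeed by Theorem 2 and its proof, and the output is constant and correct. ∎

Finite elasticity, which is the tool used in [2], fails for this class when there are at least two letters. By Lemma 1, for $i\ge1$ the commutative language with Parikh set $\{(0,1),\dots,(i-1,1),(i+1,0)\}^*$ is in $SEC_*$. It contains $a^jb$ for every $j<i$, but not $a^ib$.

## 6 Concluding Remarks

On commutative languages, finite unions of SEC languages have exactly the power of finite automata. Dimension can replace finite memory, but the grammars add no nonregular power. With a neutral letter, the grammars miss even alternation and nonabelian finite groups. If such a regular language and its complement are both in $USEC$, then both are built from commutative regular languages by concatenation and union.

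Two questions remain open here. We have not characterized the regular languages in $USEC$ without the hypotheses of Theorem 2, Theorem 3 or Corollary 5.1, and we do not know whether membership in that class is decidable. Also, the bounds of Corollary 4.1 agree in their dependence on $k$ but not on $r$. It would be interesting to know whether $O(rk)$ factors suffice in Theorem 1.
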